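\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Vmin}{V_{min}}
\newcommand{\Vmax}{V_{max}}
\newcommand{\val}{\mathit{val}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\SetKwInput{Input}{Input}
\SetKwInput{Output}{Output}

\title{Almost linear expected comparison complexity for G\"odel minimax nets with crisp min-edges, graphical games, and bottleneck paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen's algorithm for the greatest correct marking of a fuzzy minimax net over the G\"odel structure is linear except that it sorts the fuzzy values. We show that the marking can be determined with an expected number of $O(N(\log^* N)^2 + r\log N)$ comparisons, where $N$ is the number of nodes and positive edges, and $r$ is the number of edges that enter a min-node with a weight strictly between $0$ and $1$. For $r=0$, this is optimal up to the factor $(\log^* N)^2$. As consequences, $O(N(\log^* N)^2)$ expected comparisons suffice for the values of all positions of a deterministic graphical game of size $N$, and for single-source bottleneck paths in a directed graph of size $N$. For the latter problem, the best published bound on sparse graphs that we know of is $O(N\sqrt{\log N})$. Our algorithm is always correct. The bounds count comparisons of input values only; choosing the comparisons may take exponential time.
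\end{abstract}

\section{Introduction}

A fuzzy minimax net~\cite{NMS} is a cyclic network of minimum and maximum nodes with fuzzy weights. Its basic algorithmic problem is to find the greatest correct marking. For the G\"odel structure, Nguyen~\cite{Nguyen} solves this problem in time $O(m+n+l\log l)$, for $n$ nodes, $m$ positive edges and $l$ distinct values. The last term comes from sorting. When the values are distinct, the algorithm thus makes on the order of $N\log N$ comparisons, where $N=m+n$.

Over the G\"odel structure, the answer depends only on the order of the values. It is therefore natural to ask how much of this order has to be learned. The question is of interest for two reasons.
\begin{itemize}
\item First, there is no evident reason to sort. Each node inherits its value from a neighbor or from a local constant, so a given net has only $2^{O(N)}$ possible answers. An acyclic net is evaluated with $O(N)$ comparisons. The whole difficulty is that, in the presence of cycles, the order of evaluation is unknown.
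\item Second, the question contains two classical ones, even when all \emph{min-edges} (edges entering min-nodes) are crisp. They concern single-source bottleneck paths in directed graphs, where the sorting bound was lowered to $O(m\sqrt{\log n})$ in~\cite{DLWX}, and the values of all positions of a deterministic graphical game, which are computed in~\cite{AHMS} by sorting the payoffs. Bounds of iterated-logarithm type are known for these problems when a \emph{single} value is requested~\cite{GT,AHMS,CKTZZ}.
\end{itemize}

We obtain a bound of this type, on the number of comparisons, for \emph{all} values at once.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that always returns the greatest correct marking of a finite minimax net over the G\"odel structure and makes
\[ O\bigl(N(\log^* N)^2 + r\log N\bigr) \]
comparisons of fuzzy values in expectation. Here $N$ is the number of nodes and positive edges, and $r$ is the number of min-edges whose weight lies strictly between $0$ and $1$.
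\end{theorem}

The marking limits, the weights of the edges entering max-nodes, and the shape of the net are arbitrary. In the worst case $\Omega(N)$ comparisons are necessary, already for finding the minimum of a list. The theorem has two limitations. It is a result about decision trees and does not bound the running time. Also, it gives no gain over sorting when $r$ is proportional to~$N$.

Section~\ref{sec:prel} fixes the model and translates nets into systems of bounded degree. Section~\ref{sec:fit} proves a combinatorial lemma on labeled graphs. Section~\ref{sec:split} contains the main step, which splits a system into pieces with polylogarithmically many input values. Section~\ref{sec:main} derives Theorem~\ref{thm:main}, and Section~\ref{sec:appl} gives the applications. Related work and conclusions follow in Sections~\ref{sec:rel} and~\ref{sec:conc}.

\section{Preliminaries}\label{sec:prel}

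Logarithms are binary, and $\log^* x$ is the least $i\ge 1$ such that $i$ applications of $\log$ bring $x$ to at most $1$. We write $[B]=\{1,\dots,B\}$. Intervals in $[B]$ consist of integers. Adjacency and components in a directed graph refer to the underlying undirected graph.

\subsection{Fuzzy minimax nets}

The G\"odel residuum $a\Rightarrow b$ equals $b$ if $a>b$, and $1$ otherwise. A finite \emph{minimax net} consists of disjoint finite sets $\Vmin$ and $\Vmax$ of nodes, weights $E:(\Vmin\times\Vmax)\cup(\Vmax\times\Vmin)\to[0,1]$, and limits $L:\Vmin\to[0,1]$. An edge is \emph{positive} if its weight is positive. A map $M$ from the nodes to $[0,1]$ is a \emph{correct marking} if, for all $x\in\Vmin$ and $y\in\Vmax$,
\[
M(x)\le \min\Bigl\{L(x),\ \min_{z\in\Vmax}\bigl(E(z,x)\Rightarrow M(z)\bigr)\Bigr\},\qquad
M(y)\le \max_{z\in\Vmin}\min\{E(z,y),M(z)\}.
\]
The greatest correct marking exists and satisfies these conditions with equality~\cite{NMS}.

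An algorithm is given the graph of positive edges. It can access the weights and limits only by comparing two of them, or one of them with $0$ or $1$. For each node it must name an input value, or the constant $0$, that equals the marking of this node. Its cost is the number of comparisons. Expectations are over the random choices of the algorithm, for a worst-case input.

\subsection{Min-max systems}

A \emph{system} is a finite directed graph in which every vertex has at most two predecessors, called its \emph{inputs}, and at most two successors. There are four kinds of vertices:
\begin{itemize}
\item a \emph{key} has no input and carries a value from a linearly ordered set;
\item a \emph{min-gate} or a \emph{max-gate} has one or two inputs;
\item a \emph{guard} has one input and carries a value called its \emph{threshold}.
\end{itemize}
A \emph{solution} assigns a value or $\infty$ to each vertex. A key gets its own value, and a gate gets the minimum or the maximum of its inputs. A guard gets the value of its input if this is smaller than the threshold, and $\infty$ otherwise.

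We order the keys and thresholds strictly. Among equal values, thresholds come before keys, and the remaining ties are broken by index. Now let the keys \emph{fire} one at a time in this order. In the turn of each key, the following rules are applied as long as possible. A min-gate fires if some input has fired. A max-gate fires if all its inputs have fired. A guard fires if its input has fired and the current key precedes its threshold. Let $\val(v)$ be the key in whose turn $v$ fires, and $\infty$ if there is none. To \emph{solve} a system means to find $\val$.

\begin{lemma}\label{lem:val}
The map $\val$, with keys read as their values, is the greatest solution.
\end{lemma}
\begin{proof}
By the firing rules and the treatment of ties, $\val$ is a solution. Let $u$ be any solution. We show $u(v)\le\val(v)$ by induction on the order of firing. For keys this is clear. For a min-gate, use the input that made it fire. For a max-gate, use all its inputs. For a guard $v$ with input $z$, we have $u(z)\le\val(z)$, and $\val(z)$ is below the threshold, so $u(v)=u(z)\le\val(v)$.
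\end{proof}

From now on we compare keys and thresholds only in the strict order. A \emph{piece} is a set $P$ of vertices that fire, such that $\val(u)\ne\val(v)$ whenever $u\notin P$ is an input of $v\in P$.

\begin{lemma}\label{lem:piece}
Let $P$ be a piece. The subgraph induced by $P$, with guards replaced by min-gates, is a system, and solving it yields the restriction of $\val$ to~$P$.
\end{lemma}
\begin{proof}
Every non-key $v\in P$ has an input that fired before it in the same turn. This input lies in $P$. Hence the subgraph is a system, and the restriction of $\val$ is a solution of it. The induction in the previous proof shows that this solution is the greatest one.
\end{proof}

\begin{lemma}\label{lem:reduce}
With $O(N)$ comparisons, finding the greatest correct marking of a net reduces to solving a system with $O(N)$ vertices and $r$ guards, where $N$ and $r$ are as in Theorem~\ref{thm:main}.
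\end{lemma}
\begin{proof}
Compare the weights of the positive min-edges with $1$. Represent a max-node $y$ as the maximum of a key with value $0$ and of the terms $\min\{E(z,y),z\}$ for the positive edges entering $y$, where $E(z,y)$ is a key. Represent a min-node $x$ as the minimum of a key $L(x)$ and of one term for each positive edge $(z,x)$. The term is $z$ if $E(z,x)=1$, and otherwise a guard with input $z$ and threshold $E(z,x)$. As $L(x)\le1$, it does not matter that a guard returns $\infty$ where the residuum returns~$1$. Replace large fan-in by binary trees of gates, and large fan-out by binary trees of min-gates with one input. The solutions correspond to the markings that satisfy the conditions with equality, so Lemma~\ref{lem:val} applies.
\end{proof}

\section{Approximating labelings by intervals}\label{sec:fit}

Let $H$ be an undirected graph with some vertices designated as \emph{anchors}, and let $\lambda$ label the vertices by elements of $[B]$. A map $\gamma$ from the vertices to intervals in $[B]$ \emph{fits} $\lambda$ if
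\begin{enumerate}
\item[(i)] $\lambda(v)\in\gamma(v)$ for every vertex $v$;
\item[(ii)] the intervals of adjacent vertices are equal or disjoint;
\item[(iii)] $\gamma(v)=\{\lambda(v)\}$ for every anchor $v$.
\end{enumerate}

\begin{lemma}\label{lem:stab}
Let $\gamma$ fit $\lambda$, and let $I$ be an interval. If some path from $v$ to an anchor has all its labels in $I$, then $\min\gamma(v)\in I$ or $\max\gamma(v)\in I$.
\end{lemma}
\begin{proof}
If $\gamma$ is constant on the path, then $\gamma(v)=\{\lambda(v)\}$. Otherwise, let $u$ be the first vertex with $\gamma(u)\ne\gamma(v)$. The two intervals are disjoint, so $\lambda(u)\notin\gamma(v)$. Hence an endpoint of $\gamma(v)$ lies between $\lambda(v)$ and $\lambda(u)$.
\end{proof}

Writing down $\lambda$ takes $\log B$ bits per vertex. We show that, once the labels of the anchors are known, some fitting map has a much shorter description. Let $\ell(B)$ be the number of iterations of $B\mapsto\lceil\log B\rceil+1$ needed to reach a number at most~$3$. Then $\ell$ is nondecreasing and $\ell(B)=O(\log^* B)$.

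\begin{lemma}\label{lem:fit}
Fix $H$, $B$, the anchors and their labels. Let $q$ be the number of non-anchors and $d$ the sum of their degrees. There is a family of at most $3^q\,2^{d\,\ell(B)}$ maps such that every labeling extending the labels of the anchors is fitted by one of them.
\end{lemma}
\begin{proof}
We use induction on $\ell(B)$. If $B\le3$, take the maps $v\mapsto\{\lambda(v)\}$ for all $\lambda$. Let $B>3$. Edges between anchors impose no condition and can be deleted, so at most $d$ edges remain. A component without anchors can be mapped to $[B]$, so we assume that every component has an anchor.

Fix a binary tree of depth $\lceil\log B\rceil$ whose leaves are $1,\dots,B$ in order, and identify each tree node with the interval of its leaves. Given $\lambda$, we pass connected vertex sets down this tree, starting with the components of $H$ at the root. We maintain that a set at a tree node $J$ has an anchor and that all its anchors have labels in $J$. The labels of its other vertices need not lie in~$J$.

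Let $Q$ be a set at an inner node, and let $c$ be the last element of the left child. Call a vertex \emph{low} if its label is at most $c$, and \emph{high} otherwise. Let $A$ consist of the vertices joined to a high anchor by a path of high vertices in $Q$. Let $Q_0$ consist of the vertices joined to a low anchor by a path in $Q\setminus A$, and let $Q_1=Q\setminus Q_0$. If $u\in Q_0$ is adjacent to $v\in Q_1$, then $v\in A$, since otherwise $v\in Q_0$. Also $u$ is low, since otherwise $u\in A$. Thus
\begin{equation}\label{eq:cut}
\lambda(u)\le c<\lambda(v).
\end{equation}
We \emph{cut} all such edges, and pass the components of $Q_0$ to the left child and those of $Q_1$ to the right child. All low anchors are in $Q_0$ and all high anchors are in $Q_1$. Each component of $Q_0$ has an anchor by definition. A component of $Q_1$ either equals $Q$ or is adjacent to $Q_0$. In the second case it meets $A$, so it too has an anchor.

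Call the sets that arrive at the leaves \emph{regions}. All anchors of a region have the same label $\varphi$, namely its leaf. So the set of cut edges determines the regions and their leaves. There are at most $2^d$ possibilities for this set.

For each region we now form a new instance. Its leaf $\varphi$ and the siblings of the nodes on the path from the root to $\varphi$ partition $[B]$ into at most $\lceil\log B\rceil+1$ intervals. We use these intervals, in their natural order, as new labels, and relabel each vertex by the one containing its old label. For each cut edge $uv$, where $u$ is a non-anchor of the region, we attach to $u$ a new anchor. Its label is the new label that contains the leaf of the region of $v$. The new instances, including the labels of their anchors, depend only on the set of cut edges. Non-anchors keep their degrees. By induction, at most $3^q\,2^{d(\ell(B)-1)}$ combinations of maps suffice for all regions together.

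It remains to check that fitting maps for the regions, read as maps to intervals in $[B]$, together fit $\lambda$. Only condition (ii) for cut edges needs an argument. Let $uv$ be cut as in~\eqref{eq:cut}. If $u$ is an anchor, then $\gamma(u)\subseteq[1,c]$. Otherwise, the anchor attached to $u$ for this edge is labeled by the right child, which begins at $c+1$. As $\lambda(u)\le c$, the interval $\gamma(u)$ is disjoint from this child, and again $\gamma(u)\subseteq[1,c]$. Symmetrically, $\gamma(v)\subseteq[c+1,B]$.
\end{proof}

\section{Splitting a system into small pieces}\label{sec:split}

In this section the system has $N$ vertices and $r$ guards, and $k$ is an upper bound on the total number of keys and guards. We assume that $k$ exceeds a sufficiently large constant $k_0$, and put $s=\lceil2\log^2k\rceil$.

As \emph{pivots} we take all thresholds, and each key independently with probability $1/\log k$. Let the sorted pivots be $\pi_1<\dots<\pi_{B-1}$, so $B\le k+1$. With sentinels $\pi_0$ and $\pi_B$ below and above all values, \emph{bucket} $p$ consists of the keys $x$ with $\pi_{p-1}<x\le\pi_p$. Let $\beta(v)$ be the bucket of $\val(v)$, and $\beta(v)=\infty$ if $v$ does not fire.

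Locating all keys in their buckets would be as expensive as sorting. Instead, we keep for each key $x$ an interval $[\lo(x),\hi(x)]$ that contains $\beta(x)$, and sweep through the buckets. We shrink an interval only when the vertices that may have fired, and are not yet disposed of, form a large component. In such a component we choose the key with the largest $\hi$. This choice ties the interval of the key to a large connected set of vertices. Using Section~\ref{sec:fit}, we deduce that a short description predicts the outcomes of all tests, except the last test of each key. A weighted majority vote among all short descriptions then keeps the number of tests small.

\subsection{The algorithm}

The sweep has rounds $t=1,\dots,B$. It maintains a set $O$ of guards that are known to fire. For a set $X$ of keys, $\cl(X)$ is the least set that contains $X$, each min-gate with an input in the set, each max-gate with all inputs in the set, and each guard in $O$ with its input in the set. The input of a guard is called \emph{watched}.

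\paragraph{Start and finish.}
The operation \textsc{Update} in round $t$ applies two rules as long as possible:
\begin{itemize}
\item an unfinished vertex $v\in\cl(\{x:\hi(x)\le t\})$ becomes \emph{finished}, and we set $b(v)=t$;
\item when the input of a guard becomes finished, the guard is added to $O$ if its threshold is $\pi_j$ with $j\ge t$.
\end{itemize}
For an unfinished vertex $v$, let $a(v)$ be the least $p$ with $v\in\cl(\{x:\lo(x)\le p\})$, or $\infty$ if there is none. This number changes during the sweep. It is frozen when $v$ becomes finished.

\paragraph{The cutting procedure.}
Given a state in round $t$, the following procedure is run from scratch for the \emph{steps} $p=1,\dots,t-1$. For the final state, reached after round $B$, it is run for $p=1,\dots,B$. It uses no comparisons.

The \emph{$p$-components} are the components of the subgraph induced by the vertices that have $a(v)\le p$ and were not removed in earlier steps. A $p$-component is \emph{settled} if all its vertices are finished. Step $p$ \emph{cuts} each settled $p$-component $C$ in which at least half of the vertices have $b(v)\le p$. To cut $C$ means to record the \emph{bag} $(C,p)$ and to remove the vertices of $C$ with $b(v)\le p$. Removal concerns this procedure only, not the system. An uncut $p$-component is contained in a $(p+1)$-component.

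In round $t$, the $t$-components are defined in the same way. Such a component is \emph{critical} if it contains an unfinished watched vertex, or if it has at least $s$ vertices and contains an unfinished vertex.

\paragraph{Tests.}
We use a finite family $Z$ of \emph{hypotheses}, which are maps from the keys to $[B]$. It depends only on the graph of the system, on $k$ and on $B$, and it is specified in Lemma~\ref{lem:Z}. Every hypothesis has initial weight $1$. For a key $x$ with $\lo(x)<\hi(x)$, the operation \textsc{Test}$(x)$ does the following.
\begin{enumerate}
\item Discard all hypotheses $z$ with $z(x)\notin[\lo(x),\hi(x)]$.
\item Choose $c\in[\lo(x),\hi(x)]$ such that the hypotheses with $z(x)<c$ have at most half of the remaining weight, and so do those with $z(x)>c$. If no hypothesis remains, take $c=\lo(x)$.
\item Compare $x$ with $\pi_{c-1}$ and $\pi_c$. According to the outcome, replace the interval of $x$ by $[\lo(x),c-1]$, by $[c,c]$ or by $[c+1,\hi(x)]$.
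\item Halve the weight of each hypothesis $z$ for which $z(x)$ is outside the new interval.
\end{enumerate}

These ingredients are combined in Algorithm~\ref{alg:split}. Each test shrinks an interval, so the algorithm terminates for any choice of~$Z$.

\begin{algorithm}[t]
\caption{Splitting a system\label{alg:split}}
\Input{a system with at most $k$ keys and guards.}
\Output{a partition of the vertices that fire into pieces.}
choose and sort the pivots\;
$O:=\emptyset$, and $[\lo(x),\hi(x)]:=[1,B]$ for every key $x$\;
\For{$t:=1$ \KwTo $B$}{
  \textsc{Update}\;
  \While{there is a critical $t$-component $S$}{
    let $x$ be a key of $S$ with the largest $\hi(x)$\;
    \textsc{Test}$(x)$, then \textsc{Update}\;
  }
}
\ForEach{bag $(C,p)$ of the final state, by increasing $p$}{
  compare the keys of $C$ with $\pi_{p-1}$ and $\pi_p$\;
  find the vertices of $C$ with $\beta<p$ and those with $\beta=p$\;
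  among those not yet output, output the set with $\beta=p$, and each component of the set with $\beta<p$\;
}
\end{algorithm}

\subsection{Correctness}

\begin{lemma}\label{lem:inv}
The following assertions hold.
\begin{enumerate}
\item[(a)] At the end of round $t$, the set $O$ consists of the guards with $\beta\le t$.
\item[(b)] After round $p$ has ended, the set $\{v:a(v)\le p\}$ gains no vertex.
\item[(c)] Every finished vertex satisfies $a(v)\le\beta(v)\le b(v)$. In the final state, every unfinished vertex has $a(v)=\beta(v)=\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Unfinished vertices are never removed, and no component is critical when a round ends. Hence:
\begin{equation}\label{eq:watch}
\text{a watched vertex that is unfinished at the end of round $t$ has $a(v)>t$.}
\end{equation}
Note also that, whenever $O$ contains all guards with $\beta\le p$, every vertex with $\beta\le p$ lies in $\cl(\{x:\lo(x)\le p\})$.

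We prove (a) by induction on $t$, together with the claim that $\beta(v)=b(v)$ for finished watched vertices. In round $t$, as long as $O$ contains only guards with $\beta\le t$, every vertex that becomes finished has $\beta\le t$. If it is watched, then \eqref{eq:watch} and the induction hypothesis exclude $\beta<t$. So its bucket is $t$, and a guard with this input is added to $O$ exactly when it fires. Thus $O$ receives only guards with $\beta\le t$. Conversely, suppose that a guard with $\beta\le t$ is missing from $O$ at the end of round $t$, and take the first one in the order of firing. Its input lies in $\cl(\{x:\lo(x)\le t\})$, so the input is finished by~\eqref{eq:watch}. The guard was therefore added, a contradiction.

For (b), tests can only shrink $\cl(\{x:\lo(x)\le p\})$. By~\eqref{eq:watch}, a guard added in a round $t>p$ has its input outside this set, so it does not enlarge the set.

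For (c), let $v$ become finished in round $t$. We have seen that $\beta(v)\le t$. Since $\lo\le\hi$, also $a(v)\le t$. If $\beta(v)<t$, then $a(v)\le\beta(v)$ by (a). Finally, after round $B$ the closure of all keys consists exactly of the vertices that fire, and all of them are finished.
\end{proof}

\begin{lemma}\label{lem:window}
Let $S$ be a critical component in round $t$. Then $S$ contains an unfinished key. If $x$ is a key of $S$ with the largest $\hi(x)$, and $h=\hi(x)$, then $\lo(x)\le t<h$, and all vertices of $S$ are finished after the first \textsc{Update} of round~$h$.
\end{lemma}
\begin{proof}
An unfinished vertex of $S$ lies in $\cl(\{y:\lo(y)\le t\})$. Each input used to put it there is either finished or an unfinished vertex of $S$. By induction on the construction of this closure, all unfinished vertices of $S$ can be derived from finished vertices and unfinished keys of $S$. If there were no such key, \textsc{Update} would have finished them all. An unfinished key of $S$ has $\lo\le t<\hi$, whereas a finished key has $\hi\le t$. So $x$ is unfinished. All keys of $S$ have $\hi\le h$, which gives the last assertion.
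\end{proof}

We call $[t,h]$ the \emph{window} of the ensuing test. It is contained in the interval that $x$ has just before the test. The next lemma compares the cutting procedure in different states.

\begin{lemma}\label{lem:mono}
Let $\sigma$ be a state in round $t$, let $\sigma'$ be a later state, and let $p<t$.
\begin{enumerate}
\item[(a)] Every $p$-component for $\sigma'$ is contained in a $p$-component for $\sigma$.
\item[(b)] Every settled $p$-component for $\sigma$ is a $p$-component for $\sigma'$, and it is cut for $\sigma$ if and only if it is cut for $\sigma'$.
\item[(c)] A vertex removed in step $p$ for $\sigma$ is removed in step $p$ for $\sigma'$.
\item[(d)] A vertex that is removed in one of the steps $1,\dots,p$ for $\sigma'$, but in none of them for $\sigma$, lies in an unsettled $p$-component for $\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $p$. Assertion (a) follows from Lemma~\ref{lem:inv}(b) and from (c) for the earlier steps. An unsettled $(p-1)$-component is not cut, so it lies in an unsettled $p$-component. By (d) for $p-1$, a settled $p$-component $C$ for $\sigma$ therefore contains no vertex that is removed before step $p$ for $\sigma'$. The numbers $a(v)$ and $b(v)$ on $C$ are frozen. Together with (a), this gives (b), and hence (c). By (a) and (b), a vertex removed in step $p$ for $\sigma'$ only lies in an unsettled component for $\sigma$. This gives (d).
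\end{proof}

\begin{lemma}\label{lem:correct}
Algorithm~\ref{alg:split} partitions the vertices that fire into pieces. Each piece has fewer than $s$ vertices or has all its keys in one bucket. The loop over the bags makes at most $4N$ comparisons.
\end{lemma}
\begin{proof}
Components and bags refer to the final state. Cutting a bag removes at least half of its vertices. So the bags have total size at most $2N$, which bounds the comparisons.

Consider a bag $(C,p)$. By Lemma~\ref{lem:inv}(c), a neighbor $u$ of $C$ outside $C$ either was removed in an earlier step, and then $\beta(u)<p$, or has $\beta(u)\ge a(u)>p$. We know which case holds, and we know which guards fire. After the keys of $C$ have been compared with the two pivots, the firing rules inside $C$ thus determine which of its vertices have $\beta<p$ and which have $\beta=p$.

Every vertex that fires is removed by step $B$, and it is output no later than for the bag that removes it. Let $v$ be output for $(C,p)$. A neighbor of $v$ that is not output for this bag or an earlier one was not removed earlier. So it lies in $C$ with $\beta>p$, or it has $a>p$. In both cases its bucket differs from that of $v$. Adjacent vertices in different sets output for the same bag have different buckets by construction. Hence the output sets are pieces.

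Finally, let $P$ be a component of vertices with $\beta<p$ that is output for $(C,p)$. It lies in a single $(p-1)$-component $C'$. By Lemmas~\ref{lem:inv}(b) and~\ref{lem:mono}(c), $C'$ is contained in a $(p-1)$-component of the state at the end of round $p-1$. That component is not critical. So if $|C'|\ge s$, then all vertices of $C'$ have $b\le p-1$, and step $p-1$ removes them all. This contradicts $P\subseteq C$. Thus $|P|<s$.
\end{proof}

\subsection{The number of tests}

A finished vertex can stay in critical components for a long time, so it may take part in tests with many disjoint windows. We first show that, on average, a constant number of points meets all these windows. This is the purpose of the factor one half in the cutting procedure.

\begin{lemma}\label{lem:points}
There is an absolute constant $c_0$ with the following property. For every run, each vertex $v$ can be given a list of $\mu(v)\ge1$ points of $[B]$, beginning with $b(v)$ if $v$ fires, such that
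\begin{enumerate}
\item[(a)] whenever a test is made for a critical component $S$, every vertex of $S$ has a point in the window of this test;
\item[(b)] $\sum_v\mu(v)^2\le c_0N$.
\end{enumerate}
\end{lemma}
\begin{proof}
A vertex that does not fire lies in no critical component, by Lemma~\ref{lem:window}, and gets one arbitrary point. Let $v$ fire. Unless another state is named, the cutting procedure refers to the final state. Let $C(v,p)$ be the $p$-component of $v$. We say that $v$ \emph{survives} step $p$ if it is not removed in the steps $1,\dots,p$.

Put $p_0=b(v)$. As long as $v$ survives step $p_i$, put
\[ p_{i+1}=\max\{b(u):u\in C(v,p_i)\}. \]
In this case $C(v,p_i)$ is not cut, so $p_{i+1}>p_i$. The list of $v$ consists of the numbers $p_i$ and of one more point $\rho(v)$. This is the round of the first state whose cutting procedure removes $v$; if only the final state does so, we take $\rho(v)=B$.

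For (a), consider a test in a state $\sigma$, with window $[t,h]$, and let $v\in S$. By Lemma~\ref{lem:window}, $b(u)\le h$ for all $u\in S$. If $b(v)\ge t$, then $p_0$ lies in the window. Let $b(v)<t$. As $v$ is not removed for $\sigma$, its $p$-components for $\sigma$ with $b(v)\le p<t$ are not cut. They are therefore contained in $S$. There are two cases.
\begin{itemize}
\item The vertex $v$ survives step $t-1$. Take the last $p_i<t$. Then $p_{i+1}$ exists and is at least $t$. By Lemma~\ref{lem:mono}(a), $C(v,p_i)\subseteq S$, so $p_{i+1}\le h$.
\item The vertex $v$ is removed in a step $p<t$. Lemma~\ref{lem:mono}(c) gives $\rho(v)\ge t$. Consider the state after the first \textsc{Update} of round $h$. By Lemma~\ref{lem:mono}(a), applied twice, $v$ has a $p$-component for this state, and it is contained in $S$. This component is settled, by Lemma~\ref{lem:window}. By Lemma~\ref{lem:mono}(b), it is cut, just as in the final state. So $\rho(v)\le h$.
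\end{itemize}

For (b), call a $q$-component $C$ \emph{$j$-deep} (at step $q$) if there are steps $q=q_1<\dots<q_j$ such that
\begin{itemize}
\item in none of the steps $q_1,q_1+1,\dots,q_j$ is the component containing $C$ cut, and
\item for $i<j$, all vertices of the $q_i$-component containing $C$ have $b\le q_{i+1}$.
\end{itemize}
Let $F_j$ be the set of vertices $v$ that lie in a $j$-deep component at some step $q\ge b(v)$. If the list of $v$ contains $p_j$, where $j\ge1$, then $p_0,\dots,p_{j-1}$ witness $v\in F_j$. It suffices to prove that $|F_j|\le|F_{j-1}|/2$ for $j\ge2$. Indeed, at most $2^{1-j}N$ vertices then have $\mu(v)\ge j+2$, and (b) follows.

Let $j\ge2$, and let $C$ and $C'$ be $j$-deep at steps $q\le q'$. Suppose that they share a vertex $w$. The first cut of a component containing $C$, from step $q$ on, comes after step $q_2\ge b(w)$, and so it removes $w$. As $w$ is still present in step $q'$, this cut does not come before step $q'$. Thus $C\subseteq C'$. It follows that the inclusion-maximal $j$-deep components are pairwise disjoint. Take each of them at the last step $q$ at which it is $j$-deep. Every vertex of $F_j$ lies in one of them and has $b\le q$. Such a component is not cut in step $q$, so fewer than half of its vertices have $b\le q$. On the other hand, all its vertices belong to $F_{j-1}$, as witnessed by $q_2,\dots,q_j$. This proves the inequality.
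\end{proof}

Call a hypothesis $z$ \emph{good} for a run if, for every key $x$ that is tested, $z(x)$ lies in the window of the last test of~$x$.

\begin{lemma}\label{lem:Z}
From the graph of the system, $k$ and $B$, one can construct a family $Z$ that contains a good hypothesis for every run and satisfies
\[ \log|Z|=O(N\log^*k+r\log k). \]
\end{lemma}
\begin{proof}
The family consists of the results of all possible sequences of the following choices.
\begin{enumerate}
\item Choose integers $\mu(v)\ge1$ with $\sum_v\mu(v)^2\le c_0N$. Let $H$ have $\mu(v)$ numbered copies of each vertex $v$, and join all copies of adjacent vertices. As the system has degree at most $4$, the graph $H$ has at most $c_0N$ vertices and at most $2c_0N$ edges.
\item Choose at most $2c_0N(\ln k)/s+r$ anchors in $H$, and labels in $[B]$ for them.
\item Choose a map $\gamma$ from the family given by Lemma~\ref{lem:fit}.
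\item For each key $x$, choose as $z(x)$ one of the two endpoints of the interval that $\gamma$ assigns to the first copy of~$x$.
\end{enumerate}
The first and the last choice take $O(N)$ bits. The second takes $O(N+r\log k)$ bits, since $s\ge2\log^2k$ and $B\le k+1$. The third takes $O(N\log^*k)$ bits.

Now consider a run. The preceding lemmas hold whatever family the run uses. Take $\mu$ from Lemma~\ref{lem:points}, and label the copies of each vertex by the points of its list. Call this labeling $\lambda$. For a tested key $x$, let $S_x$ and $I_x$ be the critical component and the window of its last test. For each $v\in S_x$, select a copy whose label lies in $I_x$. If $v$ is unfinished at the time of that test, then $b(v)\in I_x$ by Lemma~\ref{lem:window}, and we select the first copy. This applies in particular to $x$. The selected copies form a connected set $T_x$ in~$H$.

Make the first copy of each watched vertex an anchor. Every set $T_x$ that still has no anchor has at least $s$ elements, because $S_x$ is critical. There are at most $k$ such sets. Some vertex of $H$ lies in a fraction at least $s/(c_0N)$ of them. Make it an anchor and repeat. This adds at most $2c_0N(\ln k)/s$ anchors, and afterwards every $T_x$ contains an anchor.

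Give the anchors their labels under $\lambda$, and choose $\gamma$ that fits $\lambda$. Inside $T_x$ there is a path from the first copy of $x$ to an anchor, with all labels in $I_x$. By Lemma~\ref{lem:stab}, one of the two choices for $z(x)$ lies in~$I_x$.
\end{proof}

We can now state the result of this section.

\begin{theorem}\label{thm:split}
With the family $Z$ of Lemma~\ref{lem:Z}, Algorithm~\ref{alg:split} partitions the vertices that fire into pieces, using $O(N\log^*k+r\log k)$ comparisons in expectation. With probability at least $1-1/k$, every piece has at most $s$ keys.
\end{theorem}
\begin{proof}
There are at most $k$ pivots, and their expected number is at most $N/\log k+r$. Sorting them takes $O(N+r\log k)$ comparisons in expectation.

Fix the pivots and the input. Let $T$ be the number of tests, and let $z\in Z$ be good for the run. For a tested key $x$, the value $z(x)$ lies in the interval of $x$ just before its last test, and hence in all its earlier intervals. So $z$ is never discarded, and its weight is halved at most once per key. The final total weight is therefore at least $2^{-N}$.

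The outcome $\beta(x)=c$ occurs at most once per key. After either of the other two outcomes, hypotheses carrying at least half of the remaining weight are halved, so the total weight is multiplied by at most $3/4$. Hence
\[ 2^{-N}\le|Z|\,(3/4)^{T-N}, \]
which gives $T=O(N+\log|Z|)$. Each test makes at most two comparisons. The first assertion now follows from Lemmas~\ref{lem:correct} and~\ref{lem:Z}.

A bucket with more than $s$ keys contains $s$ keys that are consecutive in the order and are not pivots. The probability that such keys exist is at most $k(1-1/\log k)^s\le1/k$. Lemma~\ref{lem:correct} gives the second assertion.
\end{proof}

\section{Computing the greatest correct marking}\label{sec:main}

Algorithm~\ref{alg:solve} applies the splitting step recursively.

\begin{algorithm}[ht]
\caption{Solving a system\label{alg:solve}}
\Input{a system with at most $k$ keys and guards.}
\Output{the map $\val$.}
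\eIf{$k\le k_0$}{
  sort the keys and thresholds, and run the firing process\;
}{
  apply Algorithm~\ref{alg:split}, and set $\val(v):=\infty$ for the vertices in no piece\;
  \ForEach{piece $P$}{
    form the system induced by $P$, with guards replaced by min-gates\;
    \leIf{it has at most $s$ keys}{solve it recursively with $s$ in place of $k$}{solve it by sorting its keys}
  }
}
\end{algorithm}

\begin{theorem}\label{thm:system}
Called with $k=N$, Algorithm~\ref{alg:solve} solves a system with $N$ vertices and $r$ guards. It is always correct and makes $O(N(\log^*N)^2+r\log N)$ comparisons in expectation.
\end{theorem}
\begin{proof}
Correctness follows from Theorem~\ref{thm:split} and Lemma~\ref{lem:piece}. The parameter drops from $k$ to $\lceil2\log^2k\rceil$ at each level, so there are $O(\log^*N)$ levels. The systems on one level are vertex-disjoint, and only the top level has guards.

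In a call on $N'$ vertices with parameter $k$, sorting the oversized pieces costs $O(N'(\log k)/k)=O(N')$ comparisons in expectation. A call with $k\le k_0$ also costs $O(N')$. By Theorem~\ref{thm:split}, each level thus costs $O(N\log^*N)$ in expectation, with an additional $O(r\log N)$ at the top.
\end{proof}

Theorem~\ref{thm:main} follows from Theorem~\ref{thm:system} and Lemma~\ref{lem:reduce}.

\section{Applications}\label{sec:appl}

Both applications use systems without guards. Large fan-in and fan-out are removed as in the proof of Lemma~\ref{lem:reduce}. Below, $N$ is the number of vertices and edges of the given graph.

A \emph{deterministic graphical game}~\cite{AHMS} is played on a finite directed graph. Each vertex without outgoing edges is a terminal with a real payoff. Each other vertex belongs to one of two players, Min and Max, who chooses the next edge there. Min pays Max the payoff of the terminal that is reached, or $0$ if the play is infinite.

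\begin{corollary}
The values of all positions of a deterministic graphical game can be found with $O(N(\log^*N)^2)$ expected comparisons among the payoffs and~$0$.
\end{corollary}
\begin{proof}
Turn the terminals into keys, and the positions of Min and Max into min-gates and max-gates whose inputs are their successors in the game. By the firing rules, $\val(v)\le\theta$ holds exactly when Min can force the play from $v$ to a terminal with payoff at most $\theta$. For $\theta<0$, this says that the game value of $v$ is at most $\theta$. So we obtain all negative game values. Exchanging the players and reversing the order gives all positive ones. The other positions have value~$0$.
\end{proof}

In a directed graph with edge capacities, the capacity of a path is the least capacity of its edges. The \emph{single-source bottleneck path problem} asks, for each vertex, for the largest capacity of a path to it from a given source.

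\begin{corollary}
The single-source bottleneck path problem in directed graphs can be solved with $O(N(\log^*N)^2)$ expected comparisons of capacities.
\end{corollary}
\begin{proof}
Reverse the order, so that the largest weight on a path is to be minimized. Make the source a key below all weights. Make each other reachable vertex $v$ the minimum, over the edges $(u,v)$ with $u$ reachable, of the maximum of $u$ and a key carrying the weight of the edge. Then $\val(v)\le\theta$ holds exactly when $v$ can be reached along edges of weight at most~$\theta$.
\end{proof}

\section{Related work}\label{sec:rel}

Minimax nets are due to Nguyen, Mici\'c and Stanimirovi\'c~\cite{NMS}. The firing process of Section~\ref{sec:prel} is, in substance, the algorithm of~\cite{Nguyen}; for games it is retrograde analysis with sorted payoffs~\cite{AHMS}. The nets built in~\cite{Nguyen} for directed simulations can have many non-crisp min-edges, and we claim no improvement for that application.

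We first consider algorithms for a single value.
\begin{itemize}
\item Gabow and Tarjan~\cite{GT} find a bottleneck path between two given vertices in time $O(m\log^*n)$. Chechik et al.~\cite{CKTZZ} improve this by randomization, using sampled pivots.
\item Andersson et al.~\cite{AHMS} find the value of one position of a deterministic graphical game in almost linear time. Andersson~\cite{Andersson} studies the number of comparisons for min-max problems of this kind. Gorbachev~\cite{Gorbachev} refutes a linear-time algorithm for these games claimed in~\cite{CKTZZ}, and reduces bottleneck paths to them.
\end{itemize}
These methods narrow down one interval around one answer and discard the values outside it. This is not possible when the answers are spread over the whole order.

We now turn to algorithms for all values.
\begin{itemize}
\item The closest work is that of Duan, Lyu, Wu and Xie~\cite{DLWX}, who solve single-source bottleneck paths in expected time $O(m\sqrt{\log n})$. We take from them the plan of splitting an instance by random pivots without locating every value, and the use of connectivity in the underlying undirected graph. Their bound covers all operations, so our result improves only the number of comparisons.
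\item For additive weights, running times below the sorting bound are known for directed shortest paths (see~\cite{DMSY}) and for shortest hyperpaths~\cite{Hyper}. On sparse inputs, these bounds exceed linear by a factor of about $\sqrt{\log n}$.
\end{itemize}

Choosing comparisons by counting the remaining candidates goes back to Fredman~\cite{Fredman}. Halving the weights of wrong hypotheses is the weighted majority method of Littlestone and Warmuth~\cite{LW}. The new ingredients here are the rule for selecting the tested key, the cutting procedure, and Lemma~\ref{lem:fit}. Together they provide a small family of hypotheses of which one errs at most once per key.

\section{Conclusions}\label{sec:conc}

For G\"odel minimax nets with crisp min-edges, cycles raise the expected number of comparisons by a factor of at most $O((\log^*N)^2)$ over the linear bound for acyclic nets. The same bound holds for all values of a deterministic graphical game and for single-source bottleneck paths. Each non-crisp min-edge costs $O(\log N)$ further comparisons.

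Three questions are not settled here. The first is whether $O(N)$ comparisons suffice. The second is whether the term $r\log N$ can be removed. The third is whether the bound can be attained in total running time. For minimum spanning trees, the optimal number of comparisons is attained by an algorithm with a matching running time~\cite{PR}, but we have no analogue of that result for minimax nets.

\end{document}
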